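\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oc}{\mathsf{OC}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}

\numberwithin{equation}{section}

\begin{document}

\title[The oracle complexity of ERMs in SCO]{The oracle complexity of ERMs \\
in stochastic convex optimization}
\author{Claude}
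\date{Autonomous unpublished manuscript}

\begin{abstract}
Carmon, Livni and Yehudayoff determined how large a sample must be for every approximate empirical risk minimizer (ERM) of convex Lipschitz losses to generalize. We study the cost of producing such a minimizer:
\begin{quote}
{\em how many subgradients of individual losses must be computed in order to minimize the empirical risk to accuracy $\eps$?}
\end{quote}
For $n$ non-smooth losses on the $d$-dimensional Euclidean ball, stochastic gradient descent uses $O(1/\eps^2)$ subgradients and cutting plane methods use $\tilde O(nd)$. We prove that the answer is
$\tilde\Theta\big(n+(nd/\eps^2)^{1/3}\big)$.
This holds whenever $n$ exceeds a fixed polynomial in $d$, and for all accuracies from about $1/\sqrt n$, where stochastic gradient descent has read the whole sample, down to $1/n$, the weight of one data point.

For an arbitrary norm we prove the bound $\tilde O\big(n+\sqrt{nd/\eps}\big)$ and show that it is tight for the cube. We also find the complexity for every $\ell_p$ norm with $p\ge2$. The algorithm is an accelerated method that needs neither smoothness nor a proximal oracle. Its analysis rests on the non-negativity of the Bregman divergence and on a mean width estimate from convex geometry.
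\end{abstract}

\maketitle

\section{Introduction}

In stochastic convex optimization (SCO), a learner receives $n$ random convex Lipschitz losses $f_1,\ldots,f_n$ on a ball in $\R^d$, and looks for a point with small expected loss. The most common recipe is to approximately minimize the \emph{empirical risk}
\[ \hat F(x)=\frac1n\sum_{i=1}^n f_i(x). \]
The statistical side of this recipe is well understood. Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{SSSS} and Feldman~\cite{Feldman} showed that it can fail when the dimension is large. Carmon, Livni and Yehudayoff~\cite{CLY} showed that on the Euclidean ball, once $n\ge\tilde O(\frac d\eps+\frac1{\eps^2})$, every $\eps$-minimizer of $\hat F$ has excess risk $O(\eps)$. In their proof, the term $\frac1{\eps^2}$ only pays for estimating one subgradient at the optimum. If that subgradient is noiseless, the excess risk is $\tilde O(\frac dn)$, provided that $\hat F$ is minimized to the same accuracy. So on large samples any minimizer will do, and it can pay to find one to accuracy well below $1/\sqrt n$.

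The computational side is much less understood. The usual measure of cost is the number of times that a single loss $f_i$ and its subgradient are evaluated. For smooth losses, variance reduction and acceleration give $\tilde O(n+\sqrt{n/\eps})$ evaluations~\cite{JZ,Katyusha}, and Woodworth and Srebro~\cite{WS} proved that this is optimal. The losses in SCO, however, need not be smooth. For such losses, the work~\cite{WS} found the rate $\tilde\Theta(n+\sqrt n/\eps)$, but its upper bound uses a proximal oracle, which solves an optimization problem in each call, and its lower bound needs dimension larger than $n$.

With subgradients alone there are two classical options~\cite{NY}. Stochastic gradient descent uses $O(1/\eps^2)$ evaluations, and ignores that the sum is finite. Cutting plane methods use $O(nd\log\frac1\eps)$ evaluations, and ignore that $\hat F$ is a sum. Dong, Jiang, Lee, Padmanabhan and Ye~\cite{Dong} improved the second bound when each loss depends on few coordinates, but for general losses their bound is again $\tilde O(nd)$. This leaves the following question:
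\begin{center}
{\em what is the oracle complexity of ERMs in SCO?}
\end{center}

\subsection{Our contribution}
We answer the question for samples of size at least a fixed polynomial in the dimension. On the Euclidean ball, for $\frac1n\le\eps\le O(\frac1{\sqrt n})$, the complexity is
\[ \tilde\Theta\left(n+\Big(\frac{nd}{\eps^2}\Big)^{1/3}\right). \]
In other words, the best error that can be guaranteed with $k$ passes over the data is about $\frac{\sqrt d}{n}\cdot k^{-3/2}$. With the same budget, the guarantee of stochastic gradient descent is $\frac1{\sqrt n}\cdot k^{-1/2}$, and that of the proximal methods in~\cite{WS} is $\frac1{\sqrt n}\cdot k^{-1}$. Accuracy $\frac1n$ takes $\tilde\Theta(d^{1/3})$ passes, where cutting plane methods take $\tilde O(d)$.

The method is not tied to the Euclidean norm. For every norm it uses
\[ \tilde O\left(n+\sqrt{\frac{nd}{\eps}}\right) \]
evaluations. Up to logarithms, the second term is the geometric mean of the sample size and the norm-independent term $\frac d\eps$ in the sample complexity of~\cite{CLY}. It is also the optimal rate for $d$-smooth Euclidean losses, although here the losses are not smooth and the geometry is arbitrary. The bound is tight for $\ell_\infty$, and we obtain matching upper and lower bounds for all the norms $\ell_p$ in between.

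The results have two limitations. We count oracle calls and not arithmetic operations. And the upper bound has an additive term $\sqrt n\,(d\log n)^{O(1)}$ with a large exponent, so the complexity for $n$ comparable to $d$ is not determined here.

\section{Formal Setup and Main Result}

Let $\|\cdot\|$ be a known norm on $\R^d$ with unit ball $\cK$. Let $f_1,\ldots,f_n:\R^d\to\R$ be convex and $1$-Lipschitz with respect to this norm. No distributional assumption is made. A point $x\in\cK$ is an \emph{$\eps$-ERM} if
\[ \hat F(x)\le\min_{\cK}\hat F+\eps . \]
A \emph{query} is a pair $(i,x)$. The oracle answers it with $f_i(x)$ and some subgradient of $f_i$ at $x$. Computations that involve only previous answers are free. We denote by $\oc_\cK(n,\eps)$ the least number of queries with which a randomized algorithm finds an $\eps$-ERM with probability at least $\frac34$, for all losses and all valid oracles. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\ln(2nd)$.

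We begin with the Euclidean unit ball $\cB$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ so that for all $n\ge d^C$ and $\frac1n\le\eps\le\frac1{C\sqrt n}$,
\[ \oc_\cB(n,\eps)=\tilde\Theta\left(n+\Big(\frac{nd}{\eps^2}\Big)^{1/3}\right). \]
\end{theorem}

The algorithm queries only points of the ball. The lower bound holds for algorithms that may query anywhere in $\R^d$.

\subsection{General norms}

\begin{theorem}\label{thm:general}
Let $n,d,\eps$ be as in Theorem~\ref{thm:main}. For every norm,
\[ \oc_\cK(n,\eps)\le\tilde O\Big(n+\sqrt{nd/\eps}\Big). \]
For the $\ell_p$ norm with $2\le p\le\infty$,
\[ \oc_\cK(n,\eps)=\tilde\Theta(n+nk_\star),\qquad\text{where}\quad
k_\star=\Big(\frac{d^{1-1/p}}{n\eps}\Big)^{\frac1{2-1/p}} . \]
\end{theorem}

The case $p=2$ is Theorem~\ref{thm:main}, and the case $p=\infty$ shows that the general bound is tight. Both theorems follow from a trade-off between the number of passes $k$ and the error. Put
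\[ \Lambda=\lceil C_0\ln(2nd)\rceil\qquad\text{and}\qquad
E=E(k)=\frac1k\Big(\frac dk\Big)^{1-1/p}, \]
where $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:upper}
Suppose that either the norm is $\ell_p$ with $2\le p<\infty$, or the norm is arbitrary and $p=\infty$. For all $n$ and every integer $1\le k\le d$, there is an algorithm that makes
\[ O(nk\Lambda^2)+\sqrt n\,(d\Lambda)^{O(1)} \]
queries and finds a $(\Lambda^{14}E/n)$-ERM with probability at least $\frac34$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that the norm is $\ell_p$ with $2\le p\le\infty$. Let $n\ge d$ and let $1\le k\le\sqrt{d/(32\Lambda)}$ be an integer. For every randomized algorithm that makes at most $nk/200$ queries, there is an instance on which it finds a $(\Lambda^{-2}E/n)$-ERM with probability at most $\frac12$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
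We have $E(k_\star)=n\eps$ and $k_\star\le\sqrt d$, and $kE(k)$ is decreasing in $k$. For the upper bounds, apply Theorem~\ref{thm:upper} with $k=\lceil\Lambda^{14}k_\star\rceil$. If this number exceeds $d$, use a cutting plane method instead. For the lower bounds, apply Theorem~\ref{thm:lower} with $k=\lfloor k_\star/\Lambda^2\rfloor$. If this number is zero, we only need the standard bound $\Omega(n)$ (see~\cite{WS}). It comes from the losses $f_i(x)=\pm x_1$ with independent fair signs. After $n/1000$ queries, with probability more than $\frac14$ the sum of the signs has magnitude at least $\sqrt n/100$ and its product with the first coordinate of the output is non-negative.
\end{proof}

\section{On the proof}

It is convenient to work with the sum $H=n\hat F$. Fix a minimizer $x^\star$ of $H$ in $\cK$ and put $H^\star=H(x^\star)$.

We start from the decomposition used in~\cite{CLY}. Each loss is an affine function plus a non-negative convex remainder $D_i$, which plays the role of a Bregman divergence. Because of non-negativity, a small subsample accounts for all the \emph{small} values of the $D_i$'s, at all points simultaneously. The subsample also defines a convex body $\cC\ni x^\star$, at each point of which only few of the $D_i$'s are large. Working with $\cC$ is cheap. The difficulty is in the few large terms. They change from point to point, and finding them takes a pass over the data.

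The algorithm produces points $y_1,y_2,\ldots$ and keeps their running average. Each loss is tested about $k$ times, at random points of $\cC$ around the running average. A loss that is found to be large is \emph{woken up}, and from then on it is treated exactly. A loss that passes a test is small on a whole ellipsoid around the running average. We measure distances by this ellipsoid, and ignore logarithms.

Where does acceleration come from? The points produced between two tests of a loss carry a $\frac1k$ fraction of the weight of the average. So, in Jensen's inequality for this loss, we may move each of them a distance $k$ in whichever direction lowers the loss, and absorb the total displacement in the ellipsoid (Claim~\ref{clm:jensen}). Hence a loss that was overlooked does no harm, unless learning about it moves $y_t$ by more than $k$.

We choose $y_t$ to be the mean of a randomly perturbed minimizer, which is a kind of Steiner point. The total movement of such a point under non-negative updates is bounded by the Gaussian width of the domain. By a theorem of E.~Milman~\cite{Milman}, the width in our norm is $\tilde O(d)$. So there are only about $N=d/k$ harmful discoveries. Each has weight $\frac1k$, and by uniform convexity their average size is $N^{-1/p}$. The total error is $N^{1-1/p}/k=E$. To keep the width small as the accuracy improves, the running average has to stay deep inside $\cC$. We arrange this by adding the gradient of a barrier of $\cC$ to the losses.

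The lower bound shows that this count is right. It hides $N$ losses, arranged in chains of length $k$, among the $n$ data points.

Several ingredients come from earlier work. Solving a subsample and then searching for its violators is the idea of Clarkson's algorithm~\cite{Clarkson}. The perturbed leader and its telescoping analysis are from Kalai and Vempala~\cite{KV}. Bounding the movement of a Steiner point by mean width is from convex body chasing~\cite{BKLLS,Sellke}, and Steiner points were recently used for minimizing a single function in~\cite{Loginov}. Feeding an online learner with gradients taken at its running average is from Cutkosky~\cite{Cutkosky}. The lower bound combines the chains of~\cite{WS} with the wall functions of Bubeck, Jiang, Lee, Li and Sidford~\cite{BJLLS}. The exponents $\frac13$ and $\frac23$ also appear in the parallel algorithm of~\cite{BJLLS}, which is based on Gaussian smoothing. That approach does not apply here, because smoothing at the scale that we would need can change $\hat F$ by about $n\eps$.

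\section{Preliminaries}

We write $\poly$ for any quantity bounded by $(d\Lambda)^{O(1)}$. A quantity is \emph{negligible} if it is at most $(nd\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$, and an event holds \emph{with high probability} if its complement has negligible probability. The exponents are absolute, and $C_0$ is chosen last. Note that $E\ge1/d$ and $kE\ge1$.

We may assume that
\begin{equation}\label{eq:john}
\cB\subseteq\cK\subseteq d^{1/2-1/p}\cB .
\end{equation}
For $\ell_p$ this is H\"older's inequality. For a general norm it holds after a change of basis, by John's theorem.

\subsection{Sampling non-negative functions}
A \emph{$q$-sample} is a random subset of $[n]$ that contains each index independently with probability $q$. Put
\[ \rho=\frac1{\sqrt n}\qquad\text{and}\qquad\Theta=\frac{\rho E}{16kd\Lambda}. \]
The next lemma is the concentration argument of~\cite{CLY}, in the form that we need.

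\begin{lemma}\label{lem:sample}
Let $u_1,\ldots,u_n:\cK\to[0,\Theta]$ be $2$-Lipschitz and let $R$ be a $\rho$-sample. With high probability, for all $y\in\cK$,
\[ \sum_{i=1}^nu_i(y)\le\frac{1+1/k}{\rho}\sum_{i\in R}u_i(y)+E . \]
\end{lemma}

\begin{proof}
Fix $y$, and let $X=\sum_{i\in R}u_i(y)/\Theta$ and $b=\frac1{k+1}$. The summands are independent and lie in $[0,1]$, so $\E e^{-bX}\le\exp(-b(1-b)\E X)$. Hence
\[ \Pr\Big[X\le(1-b)\E X-\frac{\rho E}{4\Theta}\Big]\le\exp\Big(-\frac{b\rho E}{4\Theta}\Big)\le e^{-2d\Lambda}. \]
Outside this event, the inequality holds at $y$ with $E/2$ in place of $E$. Take a union bound over a $\frac{\rho E}{12n}$-net of $\cK$ of size at most $e^{d\Lambda}$, and use that the difference of the two sides is $\frac{6n}\rho$-Lipschitz.
\end{proof}

\subsection{The entropic barrier}
Let $\cC\subset\R^d$ be a convex body. For $\lambda\in\R^d$, let $\nu_\lambda$ be the probability measure on $\cC$ with density proportional to $e^{\ip\lambda y}$. Denote its mean by $\mu_\lambda$ and its covariance by $\Sigma_\lambda$. The \emph{entropic barrier} $\phi$ is the convex conjugate of $\lambda\mapsto\ln\E_{y\sim\nu_0}e^{\ip\lambda y}$. It satisfies
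\[ \min\phi=\phi(\mu_0)=0,\qquad\nabla\phi(\mu_\lambda)=\lambda,\qquad\nabla^2\phi(\mu_\lambda)=\Sigma_\lambda^{-1}. \]
Write $\|h\|_x^2=\ip h{\nabla^2\phi(x)h}$, and write $\|\cdot\|_x^*$ for the dual norm. Bubeck and Eldan~\cite{BE} proved that $\phi$ and its conjugate are self-concordant, and Chewi~\cite{Chewi} proved that the barrier parameter of $\phi$ is at most $d$. We use the following standard consequences~\cite[Sections 4.1--4.2]{Nesterov}. Here $x$ is in the interior of $\cC$ and $s=\|y-x\|_x$.
\begin{enumerate}[(B1)]
\item If $s<1$ then $y$ is in the interior of $\cC$, and $(1-s)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-s)$. If $s\le\frac12$ then $\phi(y)\le\phi(x)+\ip{\nabla\phi(x)}{y-x}+s^2$.
\item For $y$ in the interior, $\ip{\nabla\phi(y)-\nabla\phi(x)}{y-x}\ge s^2/(1+s)$.
\item $\|\nabla\phi(x)\|_x^*\le\sqrt d$, and $\ip{\nabla\phi(x)}{y-x}\le d$ for all $y\in\cC$.
\item If $y\in\cC$ and $\ip{\nabla\phi(x)}{y-x}\ge0$ then $s\le3d$. In particular, $x\pm h\in\cC$ implies $\|h\|_x\le3d$.
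\item For $y\in\cC$ and $0<t\le1$, we have $\phi(tx+(1-t)y)\le\phi(x)+d\ln(1/t)$.
\end{enumerate}

\subsection{Log-concave measures}
A real log-concave random variable $Z$ with mean zero and variance one has density at most $1$ and satisfies $\Pr[Z\ge0]\ge1/e$~\cite[Lemmas 5.4 and 5.5]{LV07}. It follows that few random points suffice to test whether a convex set contains an ellipsoid.

\begin{lemma}\label{lem:float}
Let $\mu=\mu_\lambda$. If a closed convex set $S$ does not contain $\{y:\|y-\mu\|_\mu\le\frac14\}$, then $\nu_\lambda(S)\le0.9$.
\end{lemma}

\begin{proof}
Separate $S$ from a point $y$ of the ellipsoid that it misses. This gives a halfspace $\{z:\ip az\ge\ip ay\}$ that is disjoint from $S$. Its threshold is at most a quarter of a standard deviation above the mean, so its measure is at least $\frac1e-\frac14>0.1$.
\end{proof}

We also need the following estimate of E.~Milman~\cite{Milman} on the mean width of centroid bodies. Throughout, $G$ is a standard Gaussian vector in $\R^d$.

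\begin{theorem*}[E.~Milman]
Let $Y$ be a log-concave random vector in $\R^d$ with mean zero and identity covariance. Let $Z_d(Y)$ be the convex body with support function $a\mapsto(\E|\ip aY|^d)^{1/d}$. Then
\[ \E\max_{z\in Z_d(Y)}\ip Gz\le O(d\ln^2(2d)). \]
\end{theorem*}

\begin{lemma}\label{lem:width}
Let $L\ge1$ and $Q\subseteq\{y\in\cC:\ip\lambda{\mu_\lambda-y}\le Ld\}$. Then
\[ \E\sup_{y\in Q}\ip G{\Sigma_\lambda^{-1/2}(y-\mu_\lambda)}\le O(Ld\ln^2(2d)). \]
\end{lemma}

\begin{proof}
Write $\mu=\mu_\lambda$ and let $Y\sim\nu_\lambda$. Contracting $Q$ towards $\mu$ by a factor of $L$, we may assume that $L=1$. Let $y\in Q$. By (B3), $\ip\lambda{z-y}\le2d$ for all $z\in\cC$. So the map $z\mapsto\frac{y+z}2$ decreases the measure of subsets of $\cC$ by a factor of at most $(2e)^d$. Apply it to $\{z\in\cC:\ip a{z-\mu}\ge0\}$ to get
\[ \Pr\Big[\ip a{Y-\mu}\ge\tfrac12\ip a{y-\mu}\Big]\ge(2e)^{-d}e^{-1}. \]
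Thus $\ip a{y-\mu}\le4e^2(\E|\ip a{Y-\mu}|^d)^{1/d}$ for every $a$, which means that $Q-\mu\subseteq4e^2Z_d(Y-\mu)$. Now apply the theorem to $\Sigma_\lambda^{-1/2}(Y-\mu)$.
\end{proof}

\subsection{Computing with a convex body}
We use the ellipsoid method~\cite{GLS} for convex minimization. Its cost is polynomial in $d$ and in the logarithms of the accuracy and the conditioning. We also use the following subroutines (compare~\cite{AH}). Call $\lambda$ \emph{moderate} if $\ip\lambda{y-z}\le2^{\poly}$ for all $y,z\in\cC$.

\begin{lemma}\label{lem:compute}
Suppose that $\cC\subseteq\cK$ contains a translate of $e^{-\Lambda}\cK$ and is given by a separation oracle. Let $\delta\ge1/\poly$. Each of the following can be done with $\poly$ calls, with high probability.
\begin{enumerate}[(a)]
\item For a moderate $\lambda$, sample from $\nu_\lambda$, estimate $\mu_\lambda$ to within $\delta$ in $\|\cdot\|_{\mu_\lambda}$, and estimate $\Sigma_\lambda$ to within a factor of $1\pm\delta$ as a quadratic form.
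\item For $x$ with $\phi(x)\le\poly$, find a moderate $\lambda$ with $\|\lambda-\nabla\phi(x)\|_x^*\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ellipsoid method finds a ball of radius $2^{-\poly}$ in $\cC$. Part (a) is then polynomial-time sampling of log-concave measures to negligible total variation error, followed by empirical estimation~\cite{LV06,LV07}.

For (b), we may assume that $\delta$ is small. The function $\lambda\mapsto\ln\E_{y\sim\nu_0}e^{\ip\lambda{y-x}}$ is self-concordant, with gradient $\mu_\lambda-x$ and Hessian $\Sigma_\lambda$. It is zero at $\lambda=0$, and its minimum $-\phi(x)$ is attained at $\nabla\phi(x)$. Start from $\lambda=0$, and estimate the gradient and Hessian by (a) to accuracy $\delta/100$. While the estimated Newton decrement exceeds $\delta/4$, take a step of local length $\delta/20$ in the estimated Newton direction. Each step gains $\Omega(\delta^2)$, so there are $\poly$ steps. At the end the decrement is at most $\delta/3$, which implies the required bound. Each step changes the local norm by a factor of at most $2$. Hence $\ip\lambda{\Sigma_0\lambda}\le2^{\poly}$ throughout, and $\lambda$ is moderate by (B4) at $\mu_0$.
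\end{proof}

In the analysis we assume that these subroutines never fail and that the samples are exact. A real run can be coupled with such a run so that the two agree with high probability.

\section{The upper bound}

This section proves Theorem~\ref{thm:upper}.

\subsection{Affine minorants}
We first need a rough affine lower bound on each loss. Put
\[ \Delta=100\Lambda kE . \]
This is about $k$ times the error that we aim for, and no acceleration is needed to reach it. We keep a separate cutting plane model for each loss, as in multi-cut methods~\cite{BL}.

\begin{lemma}\label{lem:affine}
With $O(nk\Lambda^2)$ queries one can find $1$-Lipschitz affine functions $a_i\le f_i$ so that, with probability at least $0.99$, their sum $A$ satisfies $A\ge H^\star-\Delta$ on $\cK$.
\end{lemma}

\begin{proof}
Let $m_i$ be the maximum of the tangents to $f_i$ seen so far, starting with a tangent at $0$. Then $0\le f_i-m_i\le2$ on $\cK$. Put $M=\sum_im_i$, $\sigma=d^{-1/p}$ and $b=k/\sigma$. Let $\pi_0$ be the probability measure on $\cK$ with density proportional to $e^{-\|y\|_2^2/2\sigma^2}$. Let $\pi$ be the probability measure proportional to $e^{-bM}\pi_0$, and let
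\[ V=-\frac1b\ln\E_{\pi_0}e^{-bM}. \]
In each step, we query a uniformly random $f_i$ at the mean $x$ of $\pi$.

Relative entropy is non-negative, so $\E_\pi M\le V$. By~\eqref{eq:john}, $\pi_0((1-t)y+t\cK)\ge t^de^{-d/2}$ for all $y\in\cK$. Taking $t=e^{-\Lambda/2}$ and $y$ a minimizer of $M$ gives
\begin{equation}\label{eq:V}
V\le\min_\cK M+2ne^{-\Lambda/2}+\frac{d(\Lambda+1)}{2b}.
\end{equation}

A step raises $m_i$ by a function $u:\cK\to[0,2]$ that is $2$-Lipschitz in $\ell_2$. The new tangent has $\pi$-mean $f_i(x)$, so $\E_\pi u\ge f_i(x)-\E_\pi m_i$. As $\pi$ is $\sigma^{-2}$-strongly log-concave, $\E_\pi e^{s(u-\E_\pi u)}\le e^{2s^2\sigma^2}$ for all real $s$~\cite{BobkovLedoux}. For $s=\frac1{\sigma\Lambda}\le b$, we claim that
\[ -\ln\E_\pi e^{-bu}\ge-\ln\E_\pi e^{-su}\ge\frac s2\big(\E_\pi u-2e^{-\Lambda}\big). \]
If $\E_\pi u\ge4s\sigma^2$, this follows directly from the moment bound. Otherwise, the moment bound gives $\pi(u>1/s)\le e^{-\Lambda}$, and we use $e^{-z}\le1-\frac12\min\{z,1\}$ for $z\ge0$.

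Averaging over $i$ and using $H(x)\ge H^\star$, the expected increase of $V$ in a step is at least
\[ \frac1{2nk\Lambda}\big(H^\star-V-2ne^{-\Lambda}\big). \]
Initially $H^\star-V\le n$. So after $2nk\Lambda^2$ steps, $\E[H^\star-V]\le3ne^{-\Lambda}$. By~\eqref{eq:V}, the non-negative variable $H^\star-\min_\cK M$ then has mean at most $d\Lambda/b\le\Lambda kE$. It is therefore at most $\Delta$ with probability $0.99$.

Let $y$ minimize $M$ in $\cK$. By the stochastic first-order condition of~\cite{CLY}, there are $g_i\in\partial m_i(y)$ with $\ip{\sum_ig_i}{z-y}\ge0$ for all $z\in\cK$. Take $a_i(z)=m_i(y)+\ip{g_i}{z-y}$.
\end{proof}

Assume that the lemma succeeded, and define $D_i=f_i-a_i$. These functions are convex, non-negative and $2$-Lipschitz, and
\[ H=A+\sum_iD_i,\qquad\sum_iD_i(x^\star)\le\Delta . \]
Draw a $\rho$-sample $R_0$ and let
\[ \cC=\Big\{y\in\cK:\frac1\rho\sum_{i\in R_0}D_i(y)\le200\Delta\Big\}. \]
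A call to the separation oracle of $\cC$ costs $|R_0|$ queries. By Markov's inequality, with probability $0.99$ the function that defines $\cC$ is at most $100\Delta$ at $x^\star$. In that case $\cC$ contains $(1-e^{-\Lambda})x^\star+e^{-\Lambda}\cK$, and in particular it contains $x^\star$. By Lemma~\ref{lem:sample}, with high probability,
\begin{equation}\label{eq:few}
\sum_i\min\{D_i(y),\Theta\}\le401\Delta\qquad\text{for all }y\in\cC .
\end{equation}
We condition on these events. From now on, $\phi$ and $\nu_\lambda$ refer to this body.

\subsection{Good pairs and the perturbed leader}
Fix the parameters
\[ \eta=\Lambda^{-2},\quad\omega=d\Lambda^7,\quad r=\frac{\eta k}{8\Lambda},\quad
P=\frac{36d\omega}\eta,\quad T=P^3,\quad\theta=\frac\Theta{2T},\quad\alpha=\frac6k . \]
A pair $(x,\lambda)$, with $x$ in the interior of $\cC$ and $\lambda$ moderate, is \emph{$\Gamma$-good} if
\[ \|\lambda-\nabla\phi(x)\|_x^*\le\frac1P,\qquad H(x)\le H^\star+\Gamma,\qquad\ip\lambda{x-x^\star}\le d\Lambda^4 . \]
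The last condition says that $x$ is deep enough inside $\cC$. The algorithm works in epochs, and each epoch halves $\Gamma$.

\begin{prop}\label{prop:epoch}
Let $\Lambda^{14}E\le\Gamma\le2n$, and let $(x_0,\lambda_0)$ be $\Gamma$-good with $\phi(x_0)\le d\Lambda^2-d\Lambda$. With $O(nk\Lambda)+\sqrt n\,\poly$ queries and with probability $1-O(\Lambda^{-2})$, one can find a $\frac\Gamma2$-good pair $(x,\lambda)$ with $\phi(x)\le\phi(x_0)+d\Lambda$.
\end{prop}

We prove the proposition in the rest of the section. Put
\[ \gamma=\eta\Gamma,\qquad\tau=\frac\gamma{d\Lambda^2},\qquad
\kappa=\frac{\gamma r}{8\Lambda\omega}=\frac{\gamma k}{64\Lambda^{11}d}. \]
Note that $\gamma\ge\Lambda^{12}E\ge\Delta/k$.

Let $\nu=\nu_{\lambda_0}$ and $\mu=\mu_{\lambda_0}$. By (B1) and (B2), $\|x_0-\mu\|_\mu\le\frac18$. Using Lemma~\ref{lem:compute}, find a positive definite matrix $S$ so that the norm $|h|=\|Sh\|_2$ satisfies
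\[ \|h\|_\mu\le|h|\le2\|h\|_\mu . \]
The epoch takes place in the cap
\[ Q=\{y\in\cC:\ip{\lambda_0}{x_0-y}\le d\Lambda^4\}. \]
It contains $x^\star$. By (B1) and (B3), it also contains every $y$ with $|y-x_0|\le\frac12$, and Lemma~\ref{lem:width} applies to it with $L=2\Lambda^4$. Since $S^2\preceq4\Sigma_{\lambda_0}^{-1}$, we get
\begin{equation}\label{eq:width}
\E\max_{y\in Q}\ip G{S(y-x_0)}\le\omega,\qquad\text{and so}\qquad|y-z|\le3\omega\ \text{ for all }y,z\in Q .
\end{equation}

Define the regularizer
\[ \psi(y)=\|y\|_p^p+\frac{|y-x_0|^2}{9\omega^2}, \]
where the first term is omitted if $p=\infty$. On $Q$ it takes values in $[0,2]$. For a convex function $U:\R^d\to\R$, let
\[ \Phi(U)=\E\min_{y\in Q}\Big[U(y)+\gamma\psi(y)+\frac\gamma\omega\ip G{S(y-x_0)}\Big]. \]
Let $Y_U$ be the unique minimizer, which is a function of $G$, and let $\bar Y_U=\E Y_U$. By~\eqref{eq:width},
\begin{equation}\label{eq:range}
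\Phi(U)-\Phi(0)\le U(x^\star)+3\gamma .
\end{equation}
The next claim says that a non-negative update that barely raises $\Phi$ also barely moves $\bar Y_U$.

\begin{claim}\label{clm:leader}
Let $u$ be convex and let $g=\Phi(U+u)-\Phi(U)$. Then
\begin{enumerate}[(i)]
\item $g\ge\E u(Y_{U+u})\ge u(\bar Y_{U+u})$.
\item If $u\ge0$ and $g>0$, then $\|\bar Y_{U+u}-\bar Y_U\|\le2(g/\gamma)^{1/p}$.
\item If $u\ge0$ and $g\le\kappa$, then $|\bar Y_{U+u}-\bar Y_U|\le r/2$.
\end{enumerate}
\end{claim}

\begin{proof}
Write $Y=Y_U$ and $Y'=Y_{U+u}$, and let $\Psi$ be the function that $Y$ minimizes. Then $g=\E v(G)$, where
\[ v(G)=u(Y')+\Psi(Y')-\Psi(Y)\ge u(Y'). \]
This proves (i). Item (ii) is trivial for $p=\infty$. For finite $p$, Clarkson's inequality for $\ell_p$ gives
\[ \Psi(Y')-\Psi(Y)\ge\Psi(Y')+\Psi(Y)-2\Psi\Big(\frac{Y+Y'}2\Big)\ge\gamma\Big\|\frac{Y'-Y}2\Big\|_p^p , \]
and (ii) follows from Jensen's inequality.

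For (iii), note that $v\ge0$ and $\nabla v=\frac\gamma\omega S(Y'-Y)$. By~\eqref{eq:width}, $v$ is $3\gamma$-Lipschitz, so the Gaussian Poincar\'e inequality gives $(\E v^2)^{1/2}\le g+3\gamma$. For a Euclidean unit vector $a$, put $Z=\ip aG$. Integrate by parts and split according to whether $Z\le\Lambda$:
\[ \frac\gamma\omega\ip a{S(\bar Y_{U+u}-\bar Y_U)}=\E[vZ]\le\Lambda g+(g+3\gamma)e^{-\Lambda}. \]
Hence $|\bar Y_{U+u}-\bar Y_U|\le2\Lambda\omega g/\gamma+3\omega e^{-\Lambda}\le\frac r4+\frac r4$.
\end{proof}

\subsection{An epoch}
The epoch has $T$ rounds. Round $t$ produces a point $z_t\in Q$, and the running average is
\[ x_t=\frac{w_0x_0+z_1+\cdots+z_t}{w_t},\qquad w_t=\eta T+t . \]
Each index $i\in[n]$ is either \emph{dormant} or \emph{awake}. All indices start the epoch dormant, and an index that wakes up stays awake until it ends. To \emph{test} a set of indices at time $t$, draw $\Lambda$ fresh points $Y\sim\nu$, and wake up each index $i$ in the set for which
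\[ D_i\Big(x_t+\frac{w_0}{w_t}(Y-x_0)\Big)>\theta \]
for one of them. The points at which $D_i$ is evaluated lie in $\cC$.

For $y\in Q$, let $h_i(y)\ge0$ be an estimate of a local minimum of $D_i$, computed deterministically by the ellipsoid method, so that
\begin{equation}\label{eq:h}
h_i(y)\le\min\{D_i(z):z\in\cK,\ |z-y|\le r\}\le h_i(y)+\frac En .
\end{equation}
This number is defined for all $i$, but the algorithm computes it only for a few.

At time $0$, test all indices and set $U=0$. Then, for $t=1,\ldots,T$, let $I_t$ be the set of awake indices at the start of round $t$, and do the following.
\begin{enumerate}[1.]
\item Draw a $\rho$-sample $R_t$ and add $(W_t+\ell_t)/T$ to $U$, where
\[ W_t=A+\sum_{i\in I_t}D_i+\frac{1+1/k}\rho\sum_{i\in R_t\setminus I_t}D_i,\qquad
\ell_t(y)=\tau\ip{\lambda_{t-1}}{y-x^\star}. \]
The unknown additive constant in $\ell_t$ does not affect the algorithm.
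\item Let $y_t$ be the average of $\poly$ independent copies of $Y_U$. Denote the current $\bar Y_U$ by $\bar Y_t$.
\item Draw a $\frac kT$-sample $B_t$. Compute
\[ J_t=\{i\in B_t\setminus I_t:D_i(y_t)>\Theta\}\qquad\text{and}\qquad X_t=\sum_{i\in J_t}h_i(y_t). \]
If $\alpha X_t\le\kappa$, \emph{accept} the round and set $z_t=y_t$. Otherwise \emph{reject} it and set $z_t=x_0$.
\item Add $\alpha\sum_{i\in J_t}D_i$ to $U$ and wake up $J_t$. Denote the resulting increase of $\Phi(U)$ by $g_t$.
\item Test $B_t$ at time $t$. Find a moderate $\lambda_t$ with $\|\lambda_t-\nabla\phi(x_t)\|_{x_t}^*\le1/P$.
\end{enumerate}
The output is $(x_t,\lambda_t)$ for a uniformly random $t\in\{T/2,\ldots,T-1\}$.

Since $w_0/w_t\ge\eta/2$, (B5) gives
\begin{equation}\label{eq:phi}
\phi(x_t)\le\phi(x_0)+d\Lambda\le d\Lambda^2 ,
\end{equation}
so Lemma~\ref{lem:compute} applies in step 5. In step 2 the objective is strongly convex, and the ellipsoid method returns a point of $Q$ at negligible $|\cdot|$-distance from each copy of $Y_U$. This changes the values of $W_t+\ell_t$ by a negligible amount.

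With high probability, the following three events hold in all rounds.
\begin{enumerate}[(H1)]
\item $|y_t-\bar Y_t|\le r/2$. This follows from~\eqref{eq:width} and Hoeffding's inequality.
\item $A+\sum_{i\in I_t}D_i+\sum_{i\notin I_t}\min\{D_i,\Theta\}\le W_t+E$ on $\cK$. This is Lemma~\ref{lem:sample}.
\item Every $i\notin I_t$ passed a test at some time $s\in[t-\Lambda T/k,\,t-1]$, and $D_i(x_s+h)\le\theta$ whenever $|h|\le\frac{w_0}{8w_s}$. Indeed, each index is tested at time $0$ and then with probability $k/T$ in each round. By Lemma~\ref{lem:float} and $\|x_0-\mu\|_\mu\le\frac18$, an index that violates the inequality passes with probability at most $0.9^\Lambda$.
\end{enumerate}

Let $\acc_t$ and $\rej_t$ be the indicators of acceptance and rejection in round $t$. The damage caused by the overlooked losses is measured by
\[ Z_t=\sum_{i\notin I_t:\ D_i(y_t)>\Theta}h_i(y_t). \]
The following claim is the source of acceleration. Jensen's inequality alone would give it with $D_i(y_t)$ in place of $h_i(y_t)$.

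\begin{claim}\label{clm:jensen}
Assume (H2) and (H3). For every $t$,
\[ w_t(H(x_t)-H^\star)\le w_0\Gamma+\sum_{s=1}^t\Big[W_s(y_s)-H^\star+2E+\acc_sZ_s+\rej_s(\Gamma+\Delta)\Big]. \]
\end{claim}

\begin{proof}
Fix $i$. Call a round $s\le t$ \emph{critical} if it is accepted, $i\notin I_s$, and $D_i(y_s)>\Theta$. We first show that
\begin{equation}\label{eq:one}
w_tD_i(x_t)\le w_0D_i(x_0)+\sum_{s\text{ not critical}}D_i(z_s)+\sum_{s\text{ critical}}\Big(\Theta+h_i(y_s)+\frac En\Big).
\end{equation}
If no round is critical, this is Jensen's inequality. Otherwise, apply (H3) to the last critical round, and let $s_0$ be the time that it provides. At most $\Lambda T/k$ rounds after $s_0$ are critical. For each of them, use~\eqref{eq:h} to choose $e_s$ with $|e_s|\le r$ and $D_i(z_s+e_s)\le h_i(y_s)+E/n$. For all other rounds put $e_s=0$. The sum $e=\sum_se_s$ satisfies $|e|\le r\Lambda T/k=w_0/8$, so $D_i(x_{s_0}-e/w_{s_0})\le\theta$. Apply Jensen's inequality to
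\[ w_tx_t=w_{s_0}\Big(x_{s_0}-\frac e{w_{s_0}}\Big)+\sum_{s=s_0+1}^t(z_s+e_s). \]
The first term contributes at most $w_{s_0}\theta\le\Theta$, which is covered by one of the terms $\Theta$ in~\eqref{eq:one}. All the terms in~\eqref{eq:one} are non-negative, so~\eqref{eq:one} follows.

Now sum~\eqref{eq:one} over $i$ and add the affine function $A$. By (H2), an accepted round contributes at most $W_s(y_s)+2E+Z_s$. A rejected round contributes $H(x_0)\le H^\star+\Gamma$. This is at most $W_s(y_s)+\Delta+\Gamma$, because $W_s\ge A\ge H^\star-\Delta$.
\end{proof}

Next, we show that the gains $g_t$ pay for the overlooked losses and for the rejected rounds.

\begin{claim}\label{clm:gain}
Condition on the history up to step 2 of round $t$, and assume that $|y_t-\bar Y_t|\le r/2$. Then
\[ \E\big[\acc_tZ_t+3P\gamma\,\rej_t\big]\le T\,\E g_t . \]
\end{claim}

\begin{proof}
Write $h_i=h_i(y_t)$, and let $\bar Y'$ be the value of $\bar Y_U$ after step 4. We first prove that
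\begin{equation}\label{eq:gain}
g_t\ge\min\{\alpha X_t,\kappa\}\qquad\text{and}\qquad2g_t\ge\alpha h_i\ \text{ for all }i\in J_t .
\end{equation}
By Claim~\ref{clm:leader}(i), $g_t\ge\alpha\sum_{i\in J_t}D_i(\bar Y')$. If $g_t\le\kappa$, then $|\bar Y'-y_t|\le r$ by Claim~\ref{clm:leader}(iii). Hence $g_t\ge\alpha X_t$, and both inequalities hold. If $g_t>\kappa$, only the second needs a proof. Since $h_i\le D_i(\bar Y_t)$ and $D_i$ is $2$-Lipschitz, Claim~\ref{clm:leader}(ii) gives
\[ \alpha h_i\le\alpha D_i(\bar Y')+4\alpha\Big(\frac{g_t}\gamma\Big)^{1/p}
\le g_t+\frac{g_t}\gamma\cdot4\alpha\Big(\frac\gamma\kappa\Big)^{1-1/p}. \]
This is the step that determines the rate:
\[ 4\alpha\Big(\frac\gamma\kappa\Big)^{1-1/p}=\frac{24}k\Big(\frac{64\Lambda^{11}d}k\Big)^{1-1/p}\le\Lambda^{12}E\le\gamma . \]
So~\eqref{eq:gain} holds.

The number $Z_t$ is fixed by the conditioning. Each index in its defining sum belongs to $J_t$ independently with probability $k/T$. The variable $X_t-h_i\one[i\in J_t]$ is at most $X_t$ and is independent of the event $i\in J_t$. Therefore
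\[ \frac kT\,Z_t\Pr[\alpha X_t\le\kappa]\le\E\sum_{i\in J_t}h_i\,\one[\alpha(X_t-h_i)\le\kappa]. \]
The sum on the right is at most $X_t$. If it is not zero, then for some $i\in J_t$,
\[ \alpha X_t\le\min\{\alpha X_t,\kappa\}+\alpha h_i\le3g_t . \]
It follows that $\E[\acc_tZ_t]\le\frac{3T}{\alpha k}\E g_t=\frac T2\E g_t$. Finally, in a rejected round $g_t\ge\kappa\ge6P\gamma/T$.
\end{proof}

The last claim shows that the linear terms $\ell_t$ control the depth of the running average. Put
\[ c_t=\ip{\lambda_t}{x_t-x^\star}+2d . \]

\begin{claim}\label{clm:deep}
For every $t$ we have $c_t\ge0$ and
\[ \tau\sum_{s=0}^{t-1}c_s\le4T\gamma+\sum_{s=1}^t\big[\ell_s(y_s)+P\gamma\,\rej_s\big]. \]
\end{claim}

\begin{proof}
Since $w_0/w_s\ge\eta/2$, we have $x_s\pm h\in\cC$ whenever $|h|\le\eta/4$. By (B4) and~\eqref{eq:width}, the diameter of $Q$ in the norm $\|\cdot\|_{x_s}$ is at most $P$. So for $y,z\in Q$, replacing $\nabla\phi(x_s)$ by $\lambda_s$ changes its inner product with $y-z$ by at most $1$. Together with (B3), this gives $c_s\ge0$ and
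\[ \ell_s(z_s)\le\ell_s(y_s)+\rej_s\,\tau(\sqrt dP+1)\le\ell_s(y_s)+P\gamma\,\rej_s . \]
We have $x_s-x_{s-1}=(z_s-x_{s-1})/w_s$ and $w_s\ge P^2$. By (B1),
\[ \ip{\lambda_{s-1}}{z_s-x_{s-1}}\ge w_s\big(\phi(x_s)-\phi(x_{s-1})\big)-2 . \]
By summation by parts and~\eqref{eq:phi}, the sum of the right side over $s\le t$ is at least $-w_td\Lambda^2-2t\ge-3Td\Lambda^2$. It remains to sum the identity
\[ \tau c_{s-1}=\ell_s(z_s)-\tau\ip{\lambda_{s-1}}{z_s-x_{s-1}}+2d\tau \]
and to use $2d\tau\le\gamma$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
Fix $t$, and let $U_t$ be the function $U$ at the end of round $t$. Each $R_s$ is fresh, so $\E W_s(x^\star)\le H^\star+\Delta/k$. Each index belongs to at most one $J_s$, and $\ell_s(x^\star)=0$. Hence
\[ \E U_t(x^\star)\le\frac tTH^\star+\frac\Delta k+\alpha\Delta\le\frac tTH^\star+7\gamma . \]
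By Claim~\ref{clm:leader}(i) and convexity, the expected increase of $\Phi$ in step 1 of round $s$ is at least $\frac1T\E[W_s(y_s)+\ell_s(y_s)]$, up to a negligible error. The increase in step 4 is $g_s$. Telescoping and using~\eqref{eq:range},
\[ \E\sum_{s=1}^t\big[W_s(y_s)-H^\star+\ell_s(y_s)+Tg_s\big]\le11T\gamma . \]

Now add the inequalities of Claims~\ref{clm:jensen} and~\ref{clm:deep} and take expectations. All the variables involved are bounded by $(nd\Lambda)^{O(1)}$, so failures of (H1)--(H3) contribute a negligible amount. We have $w_0\Gamma=T\gamma$ and $\Gamma+\Delta+P\gamma\le3P\gamma$. By Claim~\ref{clm:gain} and the last display,
\[ \E\Big[w_t(H(x_t)-H^\star)+\tau\sum_{s=0}^{t-1}c_s\Big]\le20T\gamma . \]
Both terms are non-negative. So the random output time $t$ satisfies
\[ \E[H(x_t)-H^\star]\le40\gamma=\frac{40\Gamma}{\Lambda^2}\qquad\text{and}\qquad\E c_t\le\frac{40\gamma}\tau=40d\Lambda^2 . \]
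By Markov's inequality, the output is $\frac\Gamma2$-good with probability $1-O(\Lambda^{-2})$. The bound on $\phi$ is~\eqref{eq:phi}.

It remains to count queries. With high probability, $\sum_t|B_t|=O(nk+\Lambda)$ and every $R_t$ has size $O(\sqrt n+\Lambda)$. So the tests and the computation of the sets $J_t$ take $O(nk\Lambda)+\poly$ queries. An index wakes up only if $D_i>\theta$ at one of $\poly$ points of $\cC$. By~\eqref{eq:few}, each such point wakes up at most $401\Delta/\theta\le\sqrt n\,\poly$ indices. All the other operations make $\poly$ queries to each loss that is awake or belongs to one of $J_1,\ldots,J_T,R_0,\ldots,R_T$. They take $\sqrt n\,\poly$ queries in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Construct the functions $a_i$ and the body $\cC$. Let $x_0$ be a sufficiently accurate estimate of the centroid $\mu_0$. Then $(x_0,0)$ is $2n$-good and $\phi(x_0)\le1$. Apply Proposition~\ref{prop:epoch} with $\Gamma=2n,n,n/2,\ldots$ until $\Gamma<\Lambda^{14}E$, and output the last point. There are at most $\Lambda/2$ epochs, so the condition on $\phi$ is maintained. The algorithm halts if it exceeds its query budget. It fails with probability at most $0.02+O(1/\Lambda)\le\frac14$.
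\end{proof}

\section{The lower bound}

This section proves Theorem~\ref{thm:lower}. Its notation is independent of the previous section.

\subsection{The instance}
Put
\[ m=32k\Lambda,\qquad w=\Big\lfloor\frac d{km}\Big\rfloor\ge1,\qquad N=wk,\qquad
\beta=N^{-1/p},\qquad\delta=\frac1{4\sqrt k}. \]
Choose $N$ disjoint blocks of $m$ coordinates, indexed by $b=(j,t)\in[w]\times[k]$. We think of $j$ as a chain and of $t$ as a position in it. For $x\in\R^d$, let $u_b=m^{1/p-1/2}x_b$ be the rescaled restriction of $x$ to block $b$, so that $\|u_b\|_2\le\|x_b\|_p$.

For each $b$, draw a vector $v_b\in\{\pm m^{-1/2}\}^m$ and an index $\iota_b\in[n]$, all uniform and independent. The \emph{wall} of block $b$ is
\[ V_b(x)=\max\big\{\ip y{u_b}:\|y\|_2\le1,\ |\ip y{v_b}|\le\delta\big\}. \]
It equals $\|u_b\|_2$ when $|\ip{v_b}{u_b}|\le\delta\|u_b\|_2$, and it equals $\delta\|u_b\|_2$ when $u_b$ is parallel to $v_b$. Let $s_b(x)=\ip{v_b}{u_b}$ and $s_{j,0}(x)=\beta$. The \emph{link} $(j,t)$ is the affine function
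\[ L_{j,t}(x)=\frac{s_{j,t-1}(x)-s_{j,t}(x)}2-\frac\beta{4k}. \]
Define
\[ f_0=\max\Big\{0,\ \max_bV_b-\delta\beta\Big\}\qquad\text{and}\qquad
f_i=\max\Big\{f_0,\ \max_{b:\,\iota_b=i}L_b\Big\}\quad\text{for }i\in[n]. \]
The losses $f_1,\ldots,f_n$ are convex and $1$-Lipschitz in $\ell_p$. The oracle returns the subgradient of least Euclidean norm.

The point with $u_{j,t}=\beta(1-\frac t{2k})v_{j,t}$, and with zeros outside the blocks, has $\ell_p$ norm at most $N^{1/p}\beta=1$. At this point $f_0$ and all the links vanish. So $H^\star=0$.

\subsection{What the algorithm sees}
We compare the real run of the algorithm with an \emph{ideal run}. In the ideal run, a prefix of each chain is \emph{revealed}, and initially all prefixes are empty. On a query $(i,x)$, in each chain whose first unrevealed block $b$ has $\iota_b=i$, this one block is revealed. The query is then answered according to a modified $f_i$, in which the links of unrevealed blocks are deleted and their walls are replaced by $\|u_b\|_2$.

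Call the ideal run \emph{typical} if for every query point, and for the output, each block $b$ that was unrevealed when the point was chosen satisfies $u_b=0$ or $|s_b|<\delta\|u_b\|_2$.

\begin{claim}\label{clm:typical}
With high probability the ideal run is typical. In that case it coincides with the real run.
\end{claim}

\begin{proof}
Until $b$ is revealed, the ideal run does not depend on $v_b$. By Hoeffding's inequality, a given point and block violate typicality with probability at most $2e^{-\delta^2m/2}=2e^{-\Lambda}$. The first statement follows by a union bound.

For the second, we show that in a typical run the true and the modified $f_i$ agree in a neighborhood of each query. An unrevealed wall with $u_b\ne0$ equals $\|u_b\|_2$ in such a neighborhood. One with $u_b=0$ is below $\delta\beta$ there, and so is its replacement. Now suppose that $\iota_{j,t}=i$ and that $(j,t)$ is still unrevealed after the query. Then $t\ge2$, and both $(j,t-1)$ and $(j,t)$ were unrevealed before it. Hence
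\[ L_{j,t}(x)\le\delta\max_bV_b(x)-\frac\beta{4k}\le\delta f_0(x)+\delta^2\beta-\frac\beta{4k}<f_0(x), \]
and deleting this link has no effect near $x$.
\end{proof}

\begin{claim}\label{clm:slow}
In an ideal run with at most $nk/200$ queries, each chain is completely revealed with probability at most $\frac1{50}$.
\end{claim}

\begin{proof}
Call a block $b$ \emph{fast} if it is revealed within $n/100$ queries after it becomes the first unrevealed block of its chain. Condition on all the randomness except $\iota_b$, and consider the run in which $b$ is never revealed. This run determines a set of at most $n/100$ indices, and $b$ is fast only if $\iota_b$ belongs to that set. So $b$ is fast with probability at most $\frac1{100}$. A completely revealed chain has at least $k/2$ fast blocks, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Putting it together}
Call a chain \emph{hard} if it is not completely revealed and none of its links shares its index with another link. A chain has a shared index with probability at most $kN/n\le\frac d{32\Lambda n}\le\frac1{100}$. By Claims~\ref{clm:typical} and~\ref{clm:slow} and Markov's inequality, with probability at least $0.9$ the run is typical and at least $w/2$ chains are hard.

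Assume this, let $x$ be the output, and let $j$ be a hard chain. We show that
\[ \sum_{t=1}^kf_{\iota_{j,t}}(x)\ge\frac\beta8 . \]
This is clear if $f_0(x)\ge\beta/8$. Otherwise, since $(j,k)$ is unrevealed, $s_{j,k}(x)\le\delta(f_0(x)+\delta\beta)\le\beta/4$. The sum is then at least
\[ \sum_{t=1}^kL_{j,t}(x)=\frac\beta4-\frac{s_{j,k}(x)}2\ge\frac\beta8 . \]
The links of the hard chains have distinct indices, and all losses are non-negative. Using $N\ge\frac d{64k\Lambda}$,
\[ H(x)-H^\star\ge\frac{w\beta}{16}=\frac{N^{1-1/p}}{16k}\ge\frac E{1024\Lambda}>\frac E{\Lambda^2}. \]
By averaging, there is a fixed instance on which this happens with probability at least $0.9$. This proves Theorem~\ref{thm:lower}.

\end{document}
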